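\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\begin{document}

\title{A SHORT PROOF OF THE EXACT MINIMAX RISK\\ IN SOBOLEV CLASSES OF DENSITIES}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We give a short, self-contained proof that the $L_2$-minimax risk in a Sobolev
class of densities on the real line is governed by Pinsker's constant. One
argument covers every smoothness index $\beta>0$. The least favorable densities
are built on a band-limited center function, which makes fractional calculus
unnecessary. The prior is Gaussian, and a cut-off inside the van Trees argument
confines the calculation to the Sobolev class.
\end{abstract}

\section{Introduction}

Density estimation under mean integrated square error is one of the few
non-parametric problems in which the minimax risk is known together with its
asymptotic constant. Write $\widehat f(\omega)=\int f(x)e^{i\omega x}dx$. For
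$\beta>0$ and $0<L<\infty$, let $\mathcal S_\beta(L)$ be the class of
probability densities $f\in L_2(\mathbb R)$ with
\[
\|f^{(\beta)}\|_2^2:=\frac1{2\pi}\int|\omega|^{2\beta}|\widehat f(\omega)|^2
d\omega\ \le\ L .
\]
The result in question is
\begin{equation}\label{main}
\lim_{n\to\infty}\ \inf_{\widetilde f_n}\ \sup_{f\in\mathcal S_\beta(L)}
n^{\frac{2\beta}{2\beta+1}}\,E_f\|\widetilde f_n-f\|_2^2=\gamma(\beta,L),
\end{equation}
where $\widetilde f_n$ ranges over all estimators based on $n$ independent
observations and
\[
\gamma(\beta,L)=(2\beta+1)
\Bigl(\frac{\pi(2\beta+1)(\beta+1)}{\beta}\Bigr)^{-\frac{2\beta}{2\beta+1}}
L^{\frac1{2\beta+1}} .
\]

Constants of this kind were found by Pinsker \cite{pin} for Gaussian noise and
by Efroimovich and Pinsker \cite{ep} for densities. The difficult half of
(\ref{main}) is the lower bound. It can be deduced from the work of Golubev
\cite{gol1,gol2} on local asymptotic normality. Explicit proofs are due to
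Schipper \cite{sch} for integer $\beta$, and to Dalelane \cite{dal} and
Rigollet \cite{rig} for $\beta>1/2$. Smaller indices were treated by Efromovich
\cite{ef1,ef2}. What we contribute is therefore a proof and not a new
statement. Our step-by-step comparison is with the scheme of Schipper and
Dalelane as set out in \cite{dal}; the other papers are cited for their results.

In that scheme a wide, flat density of compact support is multiplied by a
trigonometric perturbation, and the van Trees inequality \cite{gil} is applied
to the Fourier coefficients. We keep this plan and change it in two places.

The first concerns the Sobolev norm of the product. It is the main difficulty
of \cite{dal}, where it is handled through Riemann--Liouville derivatives and
an infinite Leibniz series. We give the flat density compact support in
frequency instead of in space. Multiplying by it moves no frequency by more
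than~1, so the Sobolev bound follows from the plain $L_2$ bound, with no
remainder term. The translates of this density also add up to a constant.
Hence the perturbed densities need no normalization, and the expansions of the
Fisher information and of the Fourier coefficients disappear.

The second concerns the mass that the prior puts outside the class. In
\cite{dal} this is dealt with by a bounded prior of nearly Gaussian Fisher
information, a deviation bound of order $o(n^{-1})$, and a reduction to
estimators of bounded norm. We use Pinsker's Gaussian prior itself and put a
Lipschitz cut-off into the integration by parts behind the van Trees
inequality. Convergence in probability is then enough, and the estimator is
left as it is. The use of such a weight is not ours. Weight functions occur in
Gill and Levit \cite{gil}, and our identity (\ref{parts}) is of the type
underlying the augmented van Trees inequality of Young \cite{you}, who also
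considers trapezoidal cut-offs and applies his inequality to pointwise
estimation. The point here is that a single cut-off serves all coordinates at
once, so that its cost does not grow with the dimension.

None of the results just cited is used below. Section 2 derives both bounds and
Section 3 proves the two auxiliary statements. At the end of Section 3 we add a
short proof of Theorem 2 of \cite{dal} in its original form, although
(\ref{main}) no longer depends on it.

\section{Minimax bounds}

Let $X_1,\dots,X_n$ be independent with density $f$. An estimator is a
measurable function of the sample with values in $L_2(\mathbb R)$. Put
\[
h(t)=(1-|t|^\beta)_+,\qquad
W=\Bigl(\frac{\pi nL(2\beta+1)(\beta+1)}{\beta}\Bigr)^{\frac1{2\beta+1}} .
\]
From $\int h=\frac{2\beta}{\beta+1}$ and
$\int h(1-h)=\frac{2\beta}{(\beta+1)(2\beta+1)}$ we get
\begin{equation}\label{W}
\frac{W^{2\beta+1}}{2\pi n}\int h(1-h)=L,\qquad
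\frac{W}{2\pi n}\int h=\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}} .
\end{equation}
The upper bound is the classical calculation (see \cite{sch}).

\medskip\noindent
{\sl\textbf{Theorem 1}\quad Let $\widetilde f_n$ be the kernel estimator with
Fourier transform $h(\omega/W)\,n^{-1}\sum_je^{i\omega X_j}$. For all
$\beta>0$ and all $n$,}
\[
\sup_{f\in\mathcal S_\beta(L)}n^{\frac{2\beta}{2\beta+1}}\,
E_f\|\widetilde f_n-f\|_2^2\ \le\ \gamma(\beta,L).
\]
\textbf{Proof}\quad The empirical characteristic function has mean
$\widehat f(\omega)$ and variance at most $1/n$, and $0\le1-h(t)\le|t|^\beta$.
By Parseval's equality and (\ref{W}),
\[
E_f\|\widetilde f_n-f\|_2^2\le\frac{L}{W^{2\beta}}+\frac W{2\pi n}\int h^2
=\frac W{2\pi n}\int h=\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}}.
\tag*{$\square$}
\]

The lower bound takes three steps:

1) a linear family of densities inside $\mathcal S_\beta(L)$ (Theorem 2);

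2) a Gaussian prior concentrated well inside its parameter set (Lemma 1);

3) an integration by parts (Theorem 3).

\medskip\noindent
Fix $0<\varepsilon<1$ and $A>1/(2\varepsilon L)$. Both stay fixed while
$n\to\infty$. The Fej\'er density $f_0(x)=(1-\cos x)/(\pi x^2)$ has Fourier
transform $(1-|\omega|)_+$. Our center function is its convolution with the
uniform density on $[-A,A]$,
\[
w(x)=\frac1{2A}\int_{x-A}^{x+A}f_0(y)\,dy .
\]
This is an even density with $0<w\le\frac1{2A}$, and $\widehat w$ vanishes
outside $[-1,1]$. Since $\sum_{j\in\mathbb Z}w(x+2Aj)=\frac1{2A}$, every
continuous $2A$-periodic function $p$ satisfies
\begin{equation}\label{per}
\int_{\mathbb R}wp=\frac1{2A}\int_{-A}^Ap .
\end{equation}
As perturbations we take Hartley's functions, on the whole line:
\[
\varphi_k(x)=\cos\omega_kx+\sin\omega_kx,\qquad
\omega_k=\frac{k\pi}A,\quad k\in\mathbb Z .
\]
They are orthonormal for the measure $dx/(2A)$ on $[-A,A]$, and hence, by
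(\ref{per}), for $w(x)dx$ on $\mathbb R$. As $w$ is even and
$\varphi_k^2(x)=1+\sin2\omega_kx$,
\begin{equation}\label{m}
\int_{-A}^Aw\varphi_k^2=\int_{-A}^Aw
=\int f_0(y)\Bigl(1-\frac{|y|}{2A}\Bigr)_+dy=:m_A ,
\end{equation}
and $m_A\to1$ as $A\to\infty$. The following inequality takes the place of
Theorem 2 of \cite{dal}. It is proved in Section 3.

\medskip\noindent
{\sl\textbf{Theorem 2}\quad Let $\beta>0$ and $a_k=(1+|\omega_k|)^\beta$.
Every finite real combination $p=\sum c_k\varphi_k$ satisfies}
\[
\|(wp)^{(\beta)}\|_2^2\ \le\ \frac1{2A}\sum a_k^2c_k^2 .
\]

Let $J=\{k\ne0:\ 1+|\omega_k|<W\}$, with $n$ so large that $J$ is not empty.
In the rest of this section, sums over $k$ run through $J$. For
$\theta\in\mathbb R^J$ define
\[
g_\theta=\sum_k\theta_k\varphi_k,\qquad f_\theta=w\,(1+g_\theta),\qquad
Q(\theta)=\sum_ka_k^2\theta_k^2 .
\]
The parameter set is the bounded, open, convex set
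\[
\Theta=\bigl\{\theta\in\mathbb R^J:\ \|g_\theta\|_\infty<\varepsilon,\ \
Q(\theta)<2AL-1\bigr\}.
\]
For $\theta\in\Theta$ the function $f_\theta$ is positive and bounded, and it
has integral 1 by (\ref{per}). Theorem 2, in which $\varphi_0=1$ and $a_0=1$,
gives $\|f_\theta^{(\beta)}\|_2^2\le(1+Q(\theta))/(2A)<L$. Thus
\begin{equation}\label{in}
f_\theta\in\mathcal S_\beta(L)\qquad\mbox{for all }\theta\in\Theta .
\end{equation}

Next put $h_k=1-a_k/W^\beta\in(0,1)$ for $k\in J$, and $H=\sum_kh_k$. The $h_k$
are the values of $h$ at the points $\pm(1+|\omega_k|)/W$, which have spacing
$\pi/(AW)$ on either half-line. Convergence of Riemann sums and (\ref{W}) give,
as $n\to\infty$,
\begin{equation}\label{riem}
\frac{W^{2\beta}}{2An}\sum_kh_k(1-h_k)\to L,\qquad
\frac H{2An}\sim\gamma(\beta,L)\,n^{-\frac{2\beta}{2\beta+1}} .
\end{equation}
Let $\lambda$ be the prior density on $\mathbb R^J$ under which the $\theta_k$
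are independent $N(0,\sigma_k^2)$ variables, where
\begin{equation}\label{sigma}
\sigma_k^2=\frac{1-\varepsilon}n\cdot\frac{h_k}{1-h_k},\qquad\mbox{so that}
\qquad\frac n{1-\varepsilon}+\frac1{\sigma_k^2}=\frac n{(1-\varepsilon)h_k}.
\end{equation}
Write $d(\theta)$ for the Euclidean distance from $\theta$ to
$\mathbb R^J\setminus\Theta$. The next lemma is also proved in Section 3.

\medskip\noindent
{\sl\textbf{Lemma 1}\quad As $n\to\infty$,
$P_\lambda\bigl(d(\theta)\ge n^{-1/2}\bigr)\to1$.}

\medskip\noindent
{\sl\textbf{Theorem 3}\quad For all $\beta>0$ and $0<L<\infty$,}
\[
\liminf_{n\to\infty}\ \inf_{\widetilde f_n}\ \sup_{f\in\mathcal S_\beta(L)}
n^{\frac{2\beta}{2\beta+1}}\,E_f\|\widetilde f_n-f\|_2^2\ \ge\ \gamma(\beta,L).
\]
\textbf{Proof}\quad Let $\widetilde f_n$ be any estimator whose maximal risk
$R=\sup_{\mathcal S_\beta(L)}E_f\|\widetilde f_n-f\|_2^2$ is finite. Let $\mu$
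be the measure on $\Theta\times\mathbb R^n$, of total mass at most 1, with
density
\[
q(\theta,x_1,\dots,x_n)=\lambda(\theta)\prod_{j=1}^nf_\theta(x_j).
\]
With $\partial_k=\partial/\partial\theta_k$, consider the errors and the scores
\[
D_k=\int_{-A}^A(\widetilde f_n-f_\theta)\varphi_k,\qquad
S_k=\frac{\partial_kq}{q}
=\sum_{j=1}^n\frac{\varphi_k(x_j)}{1+g_\theta(x_j)}-\frac{\theta_k}{\sigma_k^2}.
\]
By (\ref{m}) we have $\partial_kD_k=-m_A$. Bessel's inequality and (\ref{in})
give
\begin{equation}\label{D}
\int\sum_kD_k^2\,d\mu\le2A\int\|\widetilde f_n-f_\theta\|_2^2\,d\mu\le2AR .
\end{equation}
For fixed $\theta\in\Theta$, the $n$ terms of the sum in $S_k$ are independent
under $f_\theta$. They have mean $\int w\varphi_k=0$ and variance
$\int w\varphi_k^2/(1+g_\theta)\le1/(1-\varepsilon)$. So by (\ref{sigma}),
\begin{equation}\label{S}
\int\sum_kh_k^2S_k^2\,d\mu
\le\sum_kh_k^2\Bigl(\frac n{1-\varepsilon}+\frac1{\sigma_k^2}\Bigr)
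=\frac{nH}{1-\varepsilon}.
\end{equation}

Now introduce the cut-off $\chi(\theta)=\min\{1,\sqrt n\,d(\theta)\}$. It
vanishes outside $\Theta$ and is Lipschitz, with $|\nabla\chi|\le\sqrt n$
almost everywhere. For a fixed sample, $D_k\chi q$ (extended by zero) is thus a
compactly supported Lipschitz function of $\theta$, whence
$\int_\Theta\partial_k(D_k\chi q)\,d\theta=0$. Integrating over the sample, we
obtain
\begin{equation}\label{parts}
m_A\,E_\lambda\chi=\int D_k\,(\chi S_k+\partial_k\chi)\,d\mu .
\end{equation}
Fubini's theorem applies by (\ref{D}) and (\ref{S}). Multiply (\ref{parts}) by
$h_k$ and sum over $k$. Since $\chi$ and the $h_k$ lie in $[0,1]$, the
Cauchy--Schwarz and triangle inequalities in $L_2(\mu;\mathbb R^J)$, together
with (\ref{D}) and (\ref{S}), yield
\[
H\,m_A\,E_\lambda\chi\ \le\ \sqrt{2AR}\,
\Bigl(\sqrt{\frac{nH}{1-\varepsilon}}+\sqrt n\Bigr),
\]
that is,
\[
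R\ \ge\ \frac H{2An}
\left(\frac{m_A\,E_\lambda\chi}{(1-\varepsilon)^{-1/2}+H^{-1/2}}\right)^2 .
\]
The right-hand side does not depend on the estimator. As $n\to\infty$ we have
$H\to\infty$, and $E_\lambda\chi\to1$ by Lemma 1. By (\ref{riem}), the lower
limit in the theorem is therefore at least
$(1-\varepsilon)\,m_A^2\,\gamma(\beta,L)$. Let $A\to\infty$ and then
$\varepsilon\to0$.\hfill$\square$

\medskip
Theorems 1 and 3 together are (\ref{main}).

\section{Remaining proofs}

\textbf{Proof} of \textbf{Theorem 2}\quad From $w\le\frac1{2A}$ and
orthonormality,
\begin{equation}\label{L2}
\|wp\|_2^2\le\frac1{2A}\int wp^2=\frac1{2A}\sum c_k^2 .
\end{equation}
For $t>0$ let $p_t$ consist of the terms of $p$ with $1+|\omega_k|>t$. The
Fourier transform of $w\varphi_k$ vanishes for $|\omega|>1+|\omega_k|$, so
$\widehat{wp}$ and $\widehat{wp_t}$ agree on $\{|\omega|>t\}$. By Parseval's
equality and (\ref{L2}) applied to $p_t$,
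\[
\frac1{2\pi}\int_{|\omega|>t}|\widehat{wp}(\omega)|^2d\omega
\ \le\ \|wp_t\|_2^2\ \le\ \frac1{2A}\sum_{k:\,1+|\omega_k|>t}c_k^2 .
\]
Integrating against $2\beta t^{2\beta-1}dt$ over $(0,\infty)$ gives the
assertion.\hfill$\square$

\bigskip\noindent
\textbf{Proof} of \textbf{Lemma 1}\quad Recall that $|J|=O(W)$ and that $n$ is
a constant multiple of $W^{2\beta+1}$. Both $\|g_\theta\|_\infty$ and
$\sqrt{Q(\theta)}$ are norms in $\theta$, and for $|u|\le n^{-1/2}$,
\[
\|g_u\|_\infty^2\le\frac{2|J|}n\to0,\qquad Q(u)\le\frac{W^{2\beta}}n\to0 .
\]
Moreover $2AL(1-\varepsilon)<2AL-1$ by the choice of $A$. So it is enough to
show that $Q(\theta)\to2AL(1-\varepsilon)$ and $\|g_\theta\|_\infty\to0$ in
probability.

We have $a_k^2\sigma_k^2=(1-\varepsilon)W^{2\beta}h_k(1-h_k)/n=O(1/W)$,
uniformly in $k$. Hence $E_\lambda Q\to2AL(1-\varepsilon)$ by (\ref{riem}), and
$\mathrm{Var}_\lambda\,Q=2\sum_{k\in J}a_k^4\sigma_k^4=O(1/W)$. This proves the
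first claim.

Since $1-h_k\ge W^{-\beta}$, we have $\sigma_k^2\le W^\beta/n$. Thus
$g_\theta(x)$ and $g_\theta'(x)/W$ are centered Gaussian variables with
variance at most $2|J|W^\beta/n=O(W^{-\beta})$. The periodic function
$g_\theta$ has integral zero over $[-A,A]$, so it vanishes somewhere in that
interval. Fix an integer $r>1/\beta$ and integrate $(g_\theta^{2r})'$ from such
a zero. By Cauchy--Schwarz,
\[
E_\lambda\|g_\theta\|_\infty^{2r}\le2r\int_{-A}^A
\bigl(E_\lambda\,g_\theta(x)^{4r-2}\bigr)^{1/2}
\bigl(E_\lambda\,g_\theta'(x)^2\bigr)^{1/2}dx=O(W^{1-r\beta})\to0,
\]
which proves the second claim.\hfill$\square$

\bigskip
The proof of (\ref{main}) is now complete. It remains to show, as announced,
that Dalelane's statement about her own family needs no fractional calculus
either.

Let $\beta>1/2$ and let $\psi$ be a $C^\infty$ density supported in
$[-\frac12,\frac12]$; a particular one is chosen in \cite{dal}. Let $v$ be the
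convolution of $\psi$ with the uniform density on $[-A+\frac12,A-\frac12]$.
Then $v$ vanishes outside $[-A,A]$, and $v\le\frac1{2A-1}$ with equality on
$[-A+1,A-1]$. Put $e_k(x)=A^{-1/2}\cos\omega_kx$ for $k>0$ and
$e_k(x)=A^{-1/2}\sin\omega_kx$ for $k<0$. With sums now over all $k\neq0$, let
$\Theta_A(L)$ be the set of real sequences with
\[
\sum|\theta_k|\le A^{1-2\beta},\qquad
\sum|\omega_k|^{2\beta}\theta_k^2\le4A^2L ,
\]
and let $v_\theta=v\,(1+\sum\theta_ke_k)/b(\theta)$, where $b(\theta)$ makes
the integral equal to 1.

\medskip\noindent
{\sl\textbf{Theorem 4} (Dalelane \cite{dal}, Theorem 2)\quad As $A\to\infty$,}
\[
\sup_{\theta\in\Theta_A(L)}\|v_\theta^{(\beta)}\|_2^2=L+o(1).
\]
\textbf{Proof}\quad Constants below depend only on $\beta$, $L$ and $\psi$. Let
$M$ be the Fourier multiplier $|\omega|^\beta$, a closed operator on $L_2$. We
have $|\widehat v(\omega)|\le|\widehat\psi(\omega)|/((A-\frac12)|\omega|)$. As
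$\beta>1/2$, it follows that $\|Mv\|_2$ and $\|v'\|_2$ are $O(1/A)$. Further,
\[
\bigl||s+\omega|^\beta-|s|^\beta\bigr|
\le C\bigl(|\omega|^\beta+|\omega|(1+|s|)^{\beta-1}\bigr),
\]
by subadditivity if $\beta\le1$ and by the mean value theorem if $\beta>1$. The
transform of $ve_k$ is a combination of the two shifts of $\widehat v$ by
$\pm\omega_k$, with coefficients of modulus $\frac12A^{-1/2}$. Therefore
\[
\bigl\|M(ve_k)-|\omega_k|^\beta ve_k\bigr\|_2
\le CA^{-3/2}\bigl(1+(1+|\omega_k|)^{\beta-1}\bigr).
\]
Now $\sum|\theta_k|\le1$. Splitting at $|\omega_k|=A$ and using Cauchy--Schwarz
for the high frequencies, we also find
\[
\sum|\theta_k|(1+|\omega_k|)^{\beta-1}\le A^{1-2\beta}(1+A)^\beta
+CA\Bigl(\sum_{|\omega_k|>A}\omega_k^{-2}\Bigr)^{1/2}=O(A).
\]
Hence, uniformly on $\Theta_A(L)$,
\[
b(\theta)\,\|v_\theta^{(\beta)}\|_2
=\Bigl\|v\sum|\omega_k|^\beta\theta_ke_k\Bigr\|_2+O(A^{-1/2}),
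\]
while $|b(\theta)-1|\le\|\sum\theta_ke_k\|_\infty\le A^{-1/2}$. The $e_k$ are
orthonormal on $[-A,A]$, so the norm on the right is at most
$2A\sqrt L/(2A-1)$. This gives the upper bound.

For the lower bound take a single non-zero coordinate
$\theta_k=2A\sqrt L\,\omega_k^{-\beta}$, which is admissible for large $k$. As
$k\to+\infty$, the Riemann--Lebesgue lemma shows that the square of the same
norm tends to $2AL\|v\|_2^2\ge2AL(2A-2)/(2A-1)^2=L+o(1)$.\hfill$\square$

\end{document}
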